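# Operator norm consistency of joint sparse Gaussian graphical models in exponentially high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks observed under several conditions are often estimated by a Gaussian likelihood with a nonconvex group penalty. Chun, Zhang and Zhao (2015) proved that this objective has a local minimizer that is consistent in Frobenius norm when $(p+q)\log p=o(n)$, where $p$, $q$ and $n$ count variables, edges and observations. They left operator norm consistency open. Under their two regularity conditions and a sufficiently light penalty, we construct a local minimizer with operator norm error of order $\sqrt{(\log p)/n}$ whenever $\log p=o(n)$. No local minimizer has a better rate. We need no irrepresentability condition, no bound on the row sums of the inverse Hessian, and no side constraint. The construction also removes the logarithm from the Frobenius rate, and thresholding recovers the graph of every condition. The main idea is to cancel the second-order error of the likelihood equations with a few small auxiliary edges.

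**Keywords:** Gaussian graphical models; joint sparsity; nonconvex penalty; operator norm; sparsistency

## 1 Introduction

Expression studies measure many genes on few subjects, often in several tissues. Gaussian graphical models (GGMs) describe the network of each tissue by a sparse precision matrix, and a group penalty lets the tissues share information about the edges. Guo et al. (2011) used a square root penalty for this purpose. Chun, Zhang and Zhao (2015), henceforth CZZ, extended it to a family of nonconvex penalties.

Theorem 1 of CZZ gives a local minimizer with Frobenius error $O_p(\sqrt{(p+q)\log p/n})$, provided that this quantity tends to zero. The argument goes back to Rothman et al. (2008) and Lam and Fan (2009), and it excludes $p\ge n$. Their Theorem 2 gives sparsistency at the group level, but assumes an operator norm rate. CZZ point out that an operator norm version of Theorem 1 would remove this assumption.

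Likelihood theory for larger $p$ uses additional hypotheses. Ravikumar et al. (2011) assume irrepresentability, and Bhowal et al. (2026) build on their conditions for multiple graphs. Loh and Wainwright (2015) obtain Frobenius bounds for nonconvex penalties under a spectral side constraint. The closest result is that of Loh and Wainwright (2017), who obtain operator norm bounds without irrepresentability. They keep the side constraint and assume that the inverse Hessian on the support has bounded absolute row sums. The bounds of Fan, Xue and Zou (2014) and Sun et al. (2017) involve similar row sums or the total number of edges. Column-by-column methods such as CLIME (Cai, Liu and Luo, 2011) avoid these hypotheses and attain the minimax rate on graphs of bounded degree (Cai, Liu and Zhou, 2016), but they do not optimize a likelihood.

We show that the unconstrained objective of CZZ attains the same rate, at a local minimizer computed from the data, throughout the range $\log p=o(n)$. Section 2 explains the obstacle, describes the algorithm and states the results. Section 3 discusses their scope. Proofs are in the Appendix.

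## 2 Estimation of multiple Gaussian graphical models without incoherence

### 2.1 Brief review of the joint estimator

For each of $T$ conditions we observe $n$ vectors from $N_p(0,\Sigma_0^t)$, all independent. Let $\Omega_0^t=(\Sigma_0^t)^{-1}$, and let $S^t$ be the sample second moment matrix. The objective of CZZ, over positive definite matrices, is

$$PL(\Omega)=\sum_{t=1}^T\frac n2\{\operatorname{tr}(S^t\Omega^t)-\log\det\Omega^t\}+\lambda\sum_{j\ne k}f\Big(\sum_{t=1}^T|\omega^t_{jk}|\Big).\tag{1}$$

Their three penalties satisfy $f(0)=0$ and $f'(x)=c_\nu\max(x,\varepsilon)^{-\nu}$, with

1. $0<\nu<1$, $c_\nu=1-\nu$ and $\varepsilon=0$ for $f_1$;
2. $\nu=1$, $c_\nu=1$ and $\varepsilon>0$ for $f_2$;
3. $\nu>1$, $c_\nu=\nu-1$ and $\varepsilon>0$ for $f_3$.

We always take the truncation level small enough that $\varepsilon^\nu\le\lambda/n$.

Let $E_t$ be the off-diagonal support of $\Omega_0^t$, let $E=\bigcup_tE_t$, and let $q=|E|$. As in CZZ, $T$ is fixed and two regularity conditions hold.

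1. The eigenvalues of every $\Omega_0^t$ lie in $[1/\xi,\xi]$ for a constant $\xi>1$.
2. Every nonzero off-diagonal entry has absolute value at least a constant $\xi_0>0$.

Together they bound the degree of $E$ by $d=T\xi^2/\xi_0^2$, so $q=O(p)$.

We identify a tuple of $T$ symmetric matrices with a block diagonal matrix. Let $F$ be $E$ together with the diagonal. Write $\mathcal F$ for the tuples supported on $F$ and $P_F$ for restriction to $F$. The operator norm is $\|\cdot\|$. Throughout, $p\to\infty$ and

$$\tau=\sqrt{(\log p)/n}.$$

### 2.2 The role of the inverse Hessian

The Hessian on the union graph is $\Gamma_0x=P_F(\Sigma_0x\Sigma_0)$ for $x\in\mathcal F$. Solving the linearized likelihood equations leaves a residual of order $\tau^2$ in each entry. The usual proofs remove it by applying $\Gamma_0^{-1}$, which requires control of the row sums of that operator. Conditions 1 and 2 do not keep these bounded.

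For an example, take the complete 64-ary tree of depth $h$. With independent standard normal variables $e_u,e'_u,Z_u,Z'_u$, set

$$A_u=e_u+\sqrt8\,Z_u-8^{-1/2}\sum_{v\text{ child of }u}Z_v,\qquad B_u=e'_u+Z'_u+Z'_{\mathrm{parent}(u)},$$

omitting the parent term at the root. Let the first condition have the law of $(Z,A,Z',B)$. Let the second have a precision matrix with unit diagonal and entries $1/2$ on the pairs $(A_u,B_u)$. Conditions 1 and 2 hold uniformly in $h$.

In the first condition, the Hessian on these pairs decouples from the rest and equals the entrywise product $\operatorname{Cov}(A)\circ\operatorname{Cov}(B)$. This positive definite matrix has diagonal at most $51$, entries $-1$ on tree edges, and zeros elsewhere. By the Neumann series, the root row of its inverse sums to at least $64^h/51^{h+1}$, which grows as a power of $p$.

### 2.3 Algorithm

We cancel the residual by enlarging the support. Join a small set of neighboring vertices to a distant vertex. The fitted weights of the new edges are determined by sampling noise, and they affect the equations on $F$ essentially only at second order. There are so many distant vertices that we can choose this effect.

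1. Compute a pilot $\Omega_*\in\mathcal F$ that solves the likelihood equations on $F$ up to $O(\tau^2)$ (Lemma 2).
2. For each equation, reserve a bounded number of *switches*. A switch is a set of auxiliary edges that shifts this equation up or down by a fixed multiple of $\tau^2$ (Lemmas 3 and 4). Start with all switches off.
3. Minimize (1) on the current support, within the small box (7) around the pilot. This problem is strongly convex.
4. If a coordinate lies on the boundary of the box, toggle a switch that pushes it inward and return to step 3. Otherwise stop.

We show that the loop ends after $O(p)$ toggles. The box is then inactive, and the output is a local minimizer of the unconstrained objective. The algorithm uses the data, independent random draws, and the constants $T,\xi,\xi_0,\nu$.

Cancelling second-order terms in a score equation is in the spirit of Firth (1993). Creating an interaction through an intermediate vertex resembles the perturbative gadgets of Kempe, Kitaev and Regev (2006). Selecting random weights to imitate prescribed ones resembles the pruning argument of Malach et al. (2020).

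### 2.4 Consistency and sparsistency

The positive constants $\gamma$ and $C$ below depend only on $T,\xi,\xi_0,\nu$.

**Theorem 1.** *Assume Conditions 1 and 2 and $\log p=o(n)$. Let*

$$0<\lambda\le\min(1,p^\gamma\tau)\log p,\qquad\lambda=o(n\tau^{1+\nu}).\tag{2}$$

*With probability tending to one, the algorithm returns a local minimizer $\hat\Omega$ of (1) satisfying*

$$\max_t\|\hat\Omega^t-\Omega_0^t\|\le C\sqrt{\frac{\log p}{n}}.$$

*If also $\lambda=O(\sqrt{\log p})$, then $\sum_t\|\hat\Omega^t-\Omega_0^t\|_F=O_p(\sqrt{p/n})$.*

The first bound already implies the Frobenius rate of CZZ, without their restriction on $p+q$. For $\nu\le2$, which covers the three penalties in their numerical work, (2) includes their stated choice $\lambda\asymp\sqrt{(\log p)/n}$. For $f_1$ it includes $\lambda=\log p$ once $p\ge n^{1/(2\gamma)}$.

**Theorem 2.** *Assume Conditions 1 and 2.*

*(a) In the setting of Theorem 1, with probability tending to one,*

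$$\{(j,k):j\ne k,\ |\hat\omega^t_{jk}|>C\tau\}=E_t\quad\text{for every }t,$$

*and each vertex meets at most $C$ fitted edges outside $E$. If $\lambda=O(\sqrt{\log p})$, there are $O_p(p/\log p)$ such edges in total.*

*(b) Suppose that $p\log p=o(n)$, $\lambda>0$ and $\lambda\sqrt{q+1}=o(n)$. With probability tending to one, (1) has a local minimizer whose union graph is exactly $E$ and whose operator norm error is at most $C(\tau+\lambda\sqrt q/n)$. Its Frobenius error is $O_p(\sqrt{p/n}+\lambda\sqrt q/n)$.*

Part (b) gives the conclusions of both theorems of CZZ without their operator norm assumption. It covers their whole range of $\lambda$, whether the loss is scaled as in (1) or divided by $n$ as in their proofs.

The rate in Theorem 1 is sharp for every admissible sequence of true matrices.

**Proposition 1.** *Under Condition 1 and $\log p=o(n)$, with probability tending to one, every local minimizer of (1) satisfies $\max_t\|\hat\Omega^t-\Omega_0^t\|\ge\tau/(2\xi^3)$.*

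## 3 Conclusion

The regularity conditions of CZZ suffice for their objective to have a local minimizer with the optimal operator norm rate whenever $\log p=o(n)$. The same minimizer can attain the parametric Frobenius rate, and it identifies each condition-specific graph after thresholding.

Like the theorem it improves, ours concerns a particular local minimizer. We make no claim about global minimizers or about the output of the reweighted graphical lasso. Outside the range of Theorem 2(b), the minimizer may contain small false edges, and the tuning must satisfy (2). In particular, the heavier tuning $\lambda\asymp n\tau$, which corresponds to the scaling in the proofs of CZZ, is covered only by Theorem 2(b). We have not optimized the constants or studied the algorithm numerically.

## Appendix

Put $Q=2PL/n$, $\mu=2\lambda/n$ and $W=S-\Sigma_0$. The entrywise norms are $|\cdot|_1$ and $|\cdot|_\infty$, and the trace norm is $\|\cdot\|_*$. We have $|M|_\infty\le\|M\|$ and $\|M\|_*\le|M|_1$. If $P$ restricts to a graph of bounded degree, possibly with the diagonal, then

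$$\|PM\|\le C|M|_\infty,\qquad|PM|_1\le C\|M\|_*.$$

The second inequality is dual to the first. We use these comparisons without further mention. Formulas without a superscript $t$ apply in each block.

We also use Theorem 1(i) of Chen, Dafnis and Paouris (2015). If centered jointly Gaussian vectors $Z_1,\dots,Z_m$ have joint covariance at most $\xi^2$ times its block diagonal part, then for nonnegative measurable $\phi_i$,

$$\mathbb E\prod_i\phi_i(Z_i)\le\prod_i\{\mathbb E\phi_i(Z_i)^{\xi^2}\}^{1/\xi^2}.\tag{3}$$

By Condition 1, this applies to data columns indexed by disjoint sets of vertices.

### Lemma 1

*Suppose that $\hat\Omega$ locally minimizes $Q$ among tuples supported on a given graph and the diagonal, and that $|S-\hat\Omega^{-1}|_\infty<c_\nu$. Then it is a local minimizer of $Q$.*

**Proof.** Split a nearby tuple as $\Omega'+\Omega''$, on and off the given support. Adding $\Omega''$ changes the likelihood part by at most $c_\nu|\Omega''|_1$. It raises the penalty by at least this amount, since $\mu f'(0+)\ge2c_\nu$. Hence $Q(\Omega'+\Omega'')\ge Q(\Omega')\ge Q(\hat\Omega)$. ∎

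### Lemma 2

*With probability tending to one, we can compute $E$ and a tuple $\Omega_*\in\mathcal F$ such that, with $\Sigma=\Omega_*^{-1}$,*

$$\|\Omega_*-\Omega_0\|\le C\tau,\qquad|S-\Sigma|_\infty\le C\tau,\qquad|P_F(S-\Sigma)|_\infty\le C\tau^2.$$

*Moreover, $\|\Omega_*-\Omega_0\|_F=O_p(\sqrt{p/n})$ and $\|P_F(S-\Sigma)\|_F=O_p(\tau\sqrt{p/n})$.*

**Proof.** Let $\Delta_1=-\Gamma_0^{-1}P_FW$. The eigenvalues of $\Gamma_0$ lie in $[\xi^{-2},\xi^2]$. Thus each entry of $W$ or $\Delta_1$ equals $\langle A,W\rangle$ for a deterministic $A$ with $\|A\|_F\le C$. Bernstein's inequality for Gaussian quadratic forms gives $|W|_\infty+|\Delta_1|_\infty\le C\tau$ with probability tending to one. Also $\mathbb E\|\Delta_1\|_F^2\le Cp/n$.

To find $E$, use CLIME: minimize $|\beta|_1$ subject to $|S^t\beta-e_j|_\infty\le C\tau$. The true column is feasible and has bounded $\ell_1$ norm. The error $\Omega_0^t(S^t\hat\beta-e_j-W^t\hat\beta)$ therefore has entries $O(\tau)$, and thresholding at $\xi_0/2$ recovers $E$.

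Let $N_j$ be the closed neighborhood of $j$ in $E$. Form the columns $(S^t_{N_jN_j})^{-1}e_j$, pad with zeros, and symmetrize to obtain $\check\Omega\in\mathcal F$. Before symmetrization, column $j$ has error at most $C\|W^t_{N_jN_j}\|_F$. So $\check\Omega-\Omega_0$ is $O(\tau)$ entrywise and $O_p(\sqrt{p/n})$ in Frobenius norm.

Put $\check\Sigma=\check\Omega^{-1}$ and $\mathcal R(\Delta)=P_F(S-\check\Sigma+\check\Sigma\Delta\check\Sigma)$. Minimize $\tau\|\Delta\|_F+\|\mathcal R(\Delta)\|_F$ over $\Delta\in\mathcal F$, subject to $|\Delta|_\infty\le C\tau$ and $|\mathcal R(\Delta)|_\infty\le C\tau^2$.

The remainder after linearizing a well-conditioned inverse in a small direction $\Delta$ has operator norm $O(\|\Delta\|^2)$ and Frobenius norm $O(\|\Delta\|\|\Delta\|_F)$. Expand $(\Omega_0+\Delta_1)^{-1}$ around both $\Omega_0$ and $\check\Omega$. This shows that $\Delta=\Omega_0+\Delta_1-\check\Omega$ is feasible, with value $O_p(\tau\sqrt{p/n})$. For the minimizing $\Delta$, the same remainder bounds show that $\Omega_*=\check\Omega+\Delta$ has the stated properties. ∎

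### Construction of the switches

The spectrum of $\Omega_*$ eventually lies in $[1/(2\xi),2\xi]$. Distances below are graph distances in $E$. Choose $r=\lfloor c\log p\rfloor$ so that balls of radius $3r$ have at most $p^{1/4}$ vertices. Call two vertices *near* if their distance is at most $3r$, and *far* otherwise.

Truncate the series $\Sigma=(2\xi)^{-1}\sum_{j\ge0}(\mathrm{Id}-\Omega_*/(2\xi))^j$ at $j=r$, in the manner of Demko, Moss and Smith (1984). The result $\Sigma^{[r]}$ vanishes at distances greater than $r$, and

$$\|\Sigma-\Sigma^{[r]}\|\le C\delta,\qquad\delta=p^{-4\gamma},$$

for a constant $\gamma\in(0,1/4]$ depending only on $\xi$ and $d$. The same holds for $\Sigma_0$.

For a coordinate $g=(t,\{i,j\})$ of $\mathcal F$, let $U_g$ equal $(e_ie_j^\top+e_je_i^\top)/2$ in block $t$ and zero elsewhere. Then $\langle U_g,x\rangle=x_g$. A *switch* is a triple $\sigma=(g,s,l)$ with $s=\pm1$ and $1\le l\le K$. The constant $K$ is fixed in the proof of Theorem 1.

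The tuple $V_\sigma=s\Omega_*U_g\Omega_*$ is supported on $I\times I$, where $I=N_i\cup N_j$. The switch has one *slot* $a=(\sigma,v)$ for each $v\in\{-1,1\}^I$. Put $I_a=I$, $i_a=i$, $\theta=1/(4\xi^2)$ and, in every block,

$$y_a=\{\mathrm{Id}_I+\theta2^{-|I|}(V_\sigma)_{II}\}^{1/2}v.$$

The coordinates of $y_a$ have absolute values in $[1/2,3/2]$, and

$$\sum_{a\in\sigma}y_ay_a^\top=2^{|I|}\mathrm{Id}_I+\theta V_\sigma.\tag{4}$$

We extend $y_a$ by zero outside $I_a$. There are $O(p)$ slots, and each vertex belongs to $O(1)$ of the sets $I_a$.

### Lemma 3

*There are constants $\alpha>0$ and $L$, with $\alpha$ independent of $K$, for which the following holds with probability tending to one. Each slot $a$ has a probability vector $(w_{ak})_k$ such that $w_{ak}\le p^{\gamma-1}$ and $\sum_aw_{ak}\le L$ for every $k$. Whenever $w_{ak}>0$, the vertex $k$ is far from $i_a$ and, in every block,*

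$$\big|(S-\Sigma)_{I_ak}+\alpha\tau\Sigma_{kk}^{1/2}\Sigma_{I_aI_a}y_a\big|_\infty\le C(\tau^2+n^{-1/2})=o(\tau).\tag{5}$$

These are linear constraints in $w$, so the weights can be found from the data by linear programming.

**Proof.** For $k$ far from $i_a$, the identity $\Sigma-\Sigma_0=\Sigma(\Omega_0-\Omega_*)\Sigma_0$ and truncation give $(\Sigma-\Sigma_0)_{I_ak}=O(\delta\tau)$. Replacing $\Omega_*$ by $\Omega_0$ changes the second term in (5) by $O(\tau^2)$. We may therefore prove (5) with $\Sigma_0$ and the corresponding deterministic vectors $y_a$.

In each condition, represent the data matrix as

$$X=\xi^{-1}G\operatorname{diag}(\Sigma_0)^{1/2}+X'.$$

Here $G$ has independent standard normal entries, and $X'$ is independent of $G$, with Gaussian rows of covariance $\Sigma_0-\xi^{-2}\operatorname{diag}(\Sigma_0)\succeq0$. For $I=I_a$, write $O_I=X_I(X_I^\top X_I)^{-1/2}$. Let $A_a$ consist of the vertices $k$ far from $i_a$ for which, in all conditions,

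$$\Big\|\sqrt n\,\frac{O_I^\top G_k}{\|G_k\|}+\alpha\xi\sqrt{\log p}\,\Sigma_{0,II}^{1/2}y_a\Big\|\le1.$$

By rotation invariance, this event has the same probability $\pi_a$ whether we condition on $X_I$ or on $G_k$, and $\pi_a$ does not depend on $k$. The first vector inside the norm has density proportional to $(1-\|\zeta\|^2/n)^{(n-|I|-2)/2}$. This density is at least $ce^{-\|\zeta\|^2}$ for $\|\zeta\|^2\le n/2$. Hence $\pi_a\ge cp^{-C\alpha^2}\ge4p^{-\gamma}$ for a small constant $\alpha$ and large $p$.

Given $X_I$, the events are independent over $k$. Chernoff's bound gives $|A_a|\ge p\pi_a/2$ for all $a$, with probability tending to one.

Next fix $k$ and condition on $G_k$. Divide the slots with $i_a$ far from $k$ into $O(1)$ classes, each with disjoint sets $I_a$. The variables $Z_a=1\{k\in A_a\}/(p\pi_a)$ have mean $1/p$ and are at most $p^{-1/2}$. Within a class, (3) gives

$$\mathbb E\exp\Big(\xi^{-2}\sqrt p\sum_aZ_a\Big)\le e^{C\sqrt p}.$$

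Thus $\sum_aZ_a\le C$ for every $k$, with probability tending to one.

Finally, regress $X'_k$ on $X_I$ for $k\notin I$:

$$X'_k=X_I\beta_k+R_k,\qquad\beta_k=\Sigma_{0,II}^{-1}\Sigma_{0,Ik}.$$

The residuals are independent of $(X_I,G_{I^c})$, and their rows have covariance at most $\xi\,\mathrm{Id}$. A chi-squared bound shows that $\sum_{k\in A_a}\|O_I^\top R_k\|^2\le C|A_a|$, except with conditional probability $e^{-c|A_a|}$. So, simultaneously for all $a$, at least half of $A_a$ satisfies $\|O_I^\top R_k\|\le C$ in every condition. For these vertices,

$$W_{Ik}=W_{II}\beta_k+n^{-1/2}S_{II}^{1/2}O_I^\top\big(\xi^{-1}\Sigma_{0,kk}^{1/2}G_k+R_k\big).$$

Now $\beta_k=O(\delta)$, $W_{II}=O(\tau)$, and $\|G_k\|/\sqrt n=1+O(\tau)$ uniformly with probability tending to one. This proves (5). Take $w_a$ uniform on these vertices. Then $w_{ak}\le4\cdot1\{k\in A_a\}/(p\pi_a)$, which gives both bounds on the weights. ∎

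Once a vertex $k_a$ is assigned to slot $a$, its *star* is the set of edges joining $I_a$ to $k_a$. Define

$$\Gamma x=P_F(\Sigma x\Sigma)\quad(x\in\mathcal F),\qquad\Pi M=\Gamma^{-1}P_F(\Sigma M\Sigma).$$

Thus $P_F\{\Sigma(M-\Pi M)\Sigma\}=0$.

### Lemma 4

*On the events of Lemmas 2 and 3, for large $p$, we can choose $k_a$ with $w_{ak_a}>0$ so that:*

*(i) each vertex is chosen $O(1)$ times;*

*(ii) for $a\ne a'$, the pairs $\{i_a,k_a\}$ and $\{i_{a'},k_{a'}\}$ cannot be matched so that both matched pairs are near;*

*(iii) for every tuple $Y$ supported on the stars, $|\Pi Y|_1\le\eta|Y|_1$, $|\Pi Y|_\infty\le\eta|Y|_\infty$ and $\|\Pi Y\|_F\le\eta\|Y\|_F$, where $\eta=Cp^{-2\gamma}$.*

**Proof.** Work in one block, and consider only pairs $(i,k)$ at distance greater than $2r+1$. If $M$ is supported on such pairs, then $P_F(\Sigma^{[r]}M\Sigma^{[r]})=0$, so $\|\Pi M\|_F\le C\delta\|M\|_F$. This gives the Frobenius bound in (iii).

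Put $B_{ik}=\Pi(e_ie_k^\top+e_ke_i^\top)$. By duality, $\sum_{i,k}(B_{ik})_g^2\le C\delta^2$ for each coordinate $g$. For fixed $i$,

$$\sum_k\|B_{ik}\|_F^2\le C\sum_k\sum_{(u,v)\in F}\Sigma_{ui}^2\Sigma_{kv}^2\le C\delta^2.$$

Indeed, in every term one of the pairs $(u,i)$ and $(k,v)$ has distance greater than $r$, and the corresponding part of a row of $\Sigma$ has norm $O(\delta)$. Since $F$ has $O(p)$ entries, Cauchy–Schwarz yields

$$\sum_{i,k}|(B_{ik})_g|\le Cp\delta,\qquad\sum_k|B_{ik}|_1\le Cp\delta.$$

By Markov's inequality, at least half the mass of $w_a$ lies on vertices $k$ with $\sum_{i\in I_a}|B_{ik}|_1\le Cp^\gamma\delta$ in all blocks. Restrict to these vertices and renormalize. This at most doubles the weights and secures the $|\cdot|_1$ bound.

For each slot, draw $m=\lceil p^\gamma\rceil$ independent vertices from its weights. For fixed $g$, sum $\sum_{i\in I_a}|(B_{ik})_g|$ over all slots and all their draws $k$. The summands are independent and at most $C\delta$, and the mean of the sum is at most $Cp^{2\gamma}\delta$. By Chernoff's bound, all these sums are $O(p^{2\gamma}\delta)$ with probability tending to one. The $|\cdot|_\infty$ bound then holds for any selection from the draws.

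Give each draw an independent uniform color from $\lceil400L\rceil$ colors. Say that draws from different slots conflict if they have the same vertex and color, or if they violate (ii). Given one draw, its expected number of conflicts is at most

$$m\big(1/200+Cp^{1/4}p^{1/4}p^{\gamma-1}\big)\le m/100.$$

By Chernoff's bound, every draw has at most $m/25$ conflicts with probability tending to one.

A graph of maximum degree $\Delta$, partitioned into sets of size at least $2e\Delta$, has an independent set meeting every part (Alon and Spencer, 2008, Proposition 5.5.3). Such a set in the conflict graph gives (i) and (ii). It can be found by the algorithm of Moser and Tardos (2010). ∎

### The problem for a fixed set of switches

We now work on the preceding events and assume (2). In particular,

$$\mu\le2\tau^2,\qquad\mu=o(\tau^{1+\nu}),\qquad\mu\eta=o(\tau^3),\qquad\varepsilon=o(\tau).$$

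All remainder bounds below are uniform over the switches and over the domain (7).

Define the nominal weights of a star by

$$\bar Y_a=\alpha\tau\,\Sigma_{k_ak_a}^{-1/2}(y_ae_{k_a}^\top+e_{k_a}y_a^\top),$$

and put $\rho=\theta\alpha^2\tau^2$. Since $e_{k_a}^\top\Sigma y_a=O(\delta)$, identity (4) gives

$$\sum_{a\in\sigma}\bar Y_a\Sigma\bar Y_a=\rho V_\sigma+D_\sigma+O(\delta\tau^2),\tag{6}$$

where

$$D_\sigma=\alpha^2\tau^2\Big(2^{|I|}\mathrm{Id}_I+\sum_{a\in\sigma}\frac{y_a^\top\Sigma y_a}{\Sigma_{k_ak_a}}e_{k_a}e_{k_a}^\top\Big)$$

is diagonal. All terms in (6) are supported on $O(1)$ vertices, and each vertex occurs for $O(1)$ switches.

For a set $z$ of switches, let $P_z$ restrict to their stars. Let $\bar Y_z$ and $D_z$ be the corresponding sums of $\bar Y_a$ and $D_\sigma$. Set $\kappa=1/(20\xi^2)$ and $b=\rho/\kappa$. Step 3 of the algorithm minimizes $Q$ over

$$\begin{gathered}\Omega_z(x,Y)=\Omega_*+x+Y-\Pi Y+D_z,\\ x\in\mathcal F,\quad|x|_\infty\le b,\qquad Y=P_zY,\quad|Y-\bar Y_z|_\infty\le\frac{\alpha\tau}{4\sqrt{2\xi}}.\end{gathered}\tag{7}$$

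On this domain, $H=\Omega_z(x,Y)-\Omega_*$ satisfies $\|H\|=O(\tau)$ and $\|H-Y\|=o(\tau)$. Each active star entry has a fixed sign and size at least $c\tau$. Each edge of $E$ has $\sum_t|\omega^t_{jk}|\ge\xi_0/2$.

Write $Q=Q_0+R_E$, where $R_E$ is the penalty on $E$. The penalty on the stars is smooth. For each edge, its gradient is $O(\mu\tau^{-\nu})=o(\tau)$ and its Hessian is $O(\mu\tau^{-1-\nu})=o(1)$.

Also, $R_E+C\mu\|\Omega\|_F^2$ is convex on the domain, because $f$ is increasing with bounded second derivative on $[\xi_0/2,\infty)$ and the $\ell_1$ norm is convex. The likelihood Hessian is at least $(3\xi)^{-2}$. By Lemma 4(iii), increments satisfy $\|d\Omega\|_F^2\ge\max(\|dx\|_F^2/2,\|dY\|_F^2)$. Hence $Q$ and $Q_0$ are strongly convex in $(x,Y)$, and

$$J_z(x)=\min_YQ(\Omega_z(x,Y))$$

is $\kappa$-strongly convex.

Lemma 4(ii) has two further consequences. Let $\mathcal A$ multiply the vector of weights on star $a$ by $\Sigma_{k_ak_a}\Sigma_{I_aI_a}$. This operator has blocks of bounded size, with eigenvalues at least $(2\xi)^{-2}$. Replacing $\Sigma$ by $\Sigma^{[r]}$ eliminates the interaction between different stars. Thus, for any $Y$ supported on the stars,

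$$|P_z(\Sigma Y\Sigma-\mathcal AY)|_w=o(|Y|_w),\qquad w\in\{1,\infty\}.\tag{8}$$

For tuples $Y_a,Y_{a'}$ on two different stars,

$$P_F(\Sigma^{[r]}Y_a\Sigma^{[r]}Y_{a'}\Sigma^{[r]})=0.\tag{9}$$

Indeed, a nonzero entry would match $\{i_a,k_a\}$ with $\{i_{a'},k_{a'}\}$ at distances at most $r+4$ and $2r+5$.

### Lemma 5

*(a) Let $\phi$ be $\tau^3$-Lipschitz for $|\cdot|_1$. Any minimizer $Y$ of $Q_0(\Omega_z(x,\cdot))+\phi$ satisfies $|Y-\bar Y_z|_\infty=o(\tau)$, and so is interior. For $\Omega=\Omega_z(x,Y)$, entrywise,*

$$P_F(S-\Omega^{-1})=P_F(S-\Sigma+\Sigma x\Sigma)-\rho\sum_{(g,s,l)\in z}sU_g+o(\tau^2).\tag{10}$$

*This applies in particular to the minimizer defining $J_z(x)$.*

*(b) If $z'$ is obtained from $z$ by adding $\sigma=(g,s,l)$, then*

$$J_{z'}(x)-J_z(x)=J_{z'}(0)-J_z(0)-\rho sx_g+o(\tau^4).$$

**Proof.** (a) The gradient of $Q_0$ in $Y$ is $P_z(\mathrm{Id}-\Pi^*)(S-\Omega^{-1})$ plus the gradient of the star penalty. By duality, Lemma 4(iii) gives $|P_z\Pi^*M|_w\le\eta|P_FM|_w$ for $w\in\{1,\infty\}$. Moreover, $S-\Omega^{-1}=S-\Sigma+\Sigma Y\Sigma+o(\tau)$ entrywise. By (5) and (8), the gradient is therefore

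$$\mathcal A(Y-\bar Y_z)+o(\tau)$$

entrywise. Moving one block $Y_a$ toward $\bar Y_a$ cannot decrease the objective. Hence $c\|Y_a-\bar Y_a\|_F^2\le o(\tau)\|Y_a-\bar Y_a\|_F$, which proves the first claim.

It follows that $\|H-\bar Y_z\|=o(\tau)$. Expand the inverse to second order and use the definition of $\Pi$:

$$P_F\Omega^{-1}=P_F\{\Sigma-\Sigma(x+D_z)\Sigma+\Sigma\bar Y_z\Sigma\bar Y_z\Sigma\}+o(\tau^2).$$

By truncation and (9), the products of different stars contribute $O(\delta\tau^2)$ in total to each entry. For the remaining products, (6) and $\Sigma V_\sigma\Sigma=sU_g$ give (10). Finally, $R_E$ is $C\mu\eta$-Lipschitz as a function of $Y$, so it is an admissible $\phi$.

(b) We first replace $R_E$ by a linear term. For $|u|_\infty\le\tau^3$, define

$$J_z^u(x)=\min_Y\{Q_0(\Omega_z(x,Y))+\langle u,Y\rangle\}.$$

Let $Y,Y'$ be the minimizers for $z,z'$ at the same $x$ and $u$, with matrices $\Omega,\Omega'$. Write $Y'-Y=Y'_\sigma+Z$, where $Z=P_zZ$. Then

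$$\Omega^{-1}-\Omega'^{-1}=\Omega^{-1}(\Omega'-\Omega)\Omega'^{-1}=\Sigma(Y'_\sigma+Z)\Sigma+o(\tau+|Z|_1)$$

in trace norm. Both minimizers are interior. Subtract their stationarity equations on the stars of $z$. The linear terms cancel, the penalty gradients differ by $o(|Z|_1)$, and the $\Pi^*$ term is $o(\tau+|Z|_1)$, all in $|\cdot|_1$. By (8), $|\mathcal AZ|_1=o(\tau+|Z|_1)$. Consequently

$$|Z|_1=o(\tau),\qquad|Y'-Y|_1=O(\tau).\tag{11}$$

Thus $N=\Omega'-\Omega$ equals $\bar Y_\sigma+o(\tau)$ in trace norm. Compare the Neumann expansions of $\Omega'^{-1}$ and $\Omega^{-1}$ around $\Omega_*$. On $F$, their linear terms differ by exactly $-P_F(\Sigma D_\sigma\Sigma)$. Their terms of order three and higher differ by $O(\tau^2\|N\|_*)=O(\tau^3)$ in trace norm. Their quadratic terms differ by

$$\Sigma(N\Sigma N+N\Sigma H+H\Sigma N)\Sigma=\Sigma(\bar Y_\sigma\Sigma\bar Y_\sigma+\bar Y_\sigma\Sigma Y+Y\Sigma\bar Y_\sigma)\Sigma+o(\tau^2),$$

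again in trace norm. Truncation, (9) and (6) now give

$$|P_F(\Omega'^{-1}-\Omega^{-1})-\rho sU_g|_1=o(\tau^2).$$

The envelope theorem gives $\nabla J_z^u(x)=P_F(S-\Omega^{-1})$. Take $u=0$ and integrate from $0$ to $x$. Since $|x|_\infty=O(\tau^2)$, this proves (b) with $J^0$ in place of $J$.

It remains to restore $R_E$. Let $Y$ attain $J_z(x)$, and put $u=-\nabla_YQ_0(\Omega_z(x,Y))$, extended by zero. Since $Y$ is interior, $|u|_\infty\le C\mu\eta$. By convexity, $Y$ also attains $J_z^u(x)$. Use the minimizer of $J_{z'}^u(x)$ as a competitor for $J_{z'}(x)$. The diagonal $D_\sigma$ is unpenalized, so (11) gives

$$J_{z'}(x)-J_z(x)\le J_{z'}^u(x)-J_z^u(x)+O(\mu\eta\tau).$$

For $0\le h\le1$, the derivative of $J_{z'}^{hu}(x)-J_z^{hu}(x)$ in $h$ is the inner product of $u$ with the difference of the minimizers. By (11), it is $O(\mu\eta\tau)$. We may therefore replace $u$ by $0$ in the last display. Starting from the minimizer for $z'$ gives the reverse inequality. Hence

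$$J_{z'}(x)-J_z(x)=J_{z'}^0(x)-J_z^0(x)+O(\mu\eta\tau),$$

and $\mu\eta\tau=o(\tau^4)$. ∎

### Proof of Theorem 1

We use the potential

$$\Phi(z)=J_z(0)-\min_xJ_z(x)\ge0.$$

Let $(x^*,Y^*)$ solve the problem for $z$, with matrix $\Omega$. Suppose that $x_g^*=b$ for some $g$. The case $x_g^*=-b$ is symmetric.

*A suitable switch is available.* Decreasing $x_g$ cannot decrease $Q$, so

$$(S-\Omega^{-1})_g\le\mu f'(\xi_0/2)\le C\tau^2.$$

If all $K$ negative switches at $g$ were on and all positive ones were off, then (10) and Lemma 2 would give

$$(S-\Omega^{-1})_g\ge K\rho/2-C\tau^2-4\xi^2(d+1)b-o(\tau^2).$$

The constants in these two displays do not depend on $K$, and neither do $\rho/\tau^2$ and $b/\tau^2$. Fix $K$ large enough that the displays contradict each other. We can then turn on a negative switch at $g$ or turn off a positive one. Call the resulting set $z'$.

*The toggle lowers the potential.* By Lemma 5(b) and strong convexity,

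$$\begin{aligned}\Phi(z')&=\max_x\{J_z(0)-J_z(x)-\rho x_g\}+o(\tau^4)\\&\le\Phi(z)-\rho b+\max_x\Big\{\rho\|x-x^*\|_F-\frac\kappa2\|x-x^*\|_F^2\Big\}+o(\tau^4)\\&\le\Phi(z)-\frac{\rho^2}{2\kappa}+o(\tau^4)\ \le\ \Phi(z)-\frac{\rho^2}{4\kappa}.\end{aligned}$$

*Termination.* For $x\in\mathcal F$ of sufficiently small operator norm, strong convexity of the likelihood and the Lipschitz bound on $R_E$ give

$$Q(\Omega_*+x)-Q(\Omega_*)\ge\frac\kappa2\|x\|_F^2-\big(\|P_F(S-\Sigma)\|_F+C\mu\sqrt q\big)\|x\|_F.\tag{12}$$

Therefore

$$\Phi(\emptyset)\le C\{\|P_F(S-\Sigma)\|_F^2+\mu^2q\}\le Cp\tau^4.$$

The algorithm stops after at most $C\Phi(\emptyset)/\tau^4=O(p)$ toggles.

At termination, both $x^*$ and $Y^*$ are interior. The map in (7) extends to an affine bijection onto the tuples supported on $F$ and the active stars. Thus $\hat\Omega=\Omega_z(x^*,Y^*)$ is a local minimizer on that support. Since $\|\hat\Omega-\Omega_*\|=O(\tau)$, Lemma 2 gives the operator norm bound and $|S-\hat\Omega^{-1}|_\infty=O(\tau)$. By Lemma 1, $\hat\Omega$ is a local minimizer of (1).

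*Frobenius error.* If $\lambda^2=O(\log p)$, then $\mu^2q=O(\tau^2p/n)$. Lemma 2 gives $\Phi(\emptyset)=O_p(\tau^2p/n)$. Hence

$$|z|=O_p(p/\log p),\qquad\|x^*\|_F^2\le2\Phi(z)/\kappa=O_p(\tau^2p/n).$$

It follows that $\|\hat\Omega-\Omega_*\|_F^2\le C(\|x^*\|_F^2+\tau^2|z|)=O_p(p/n)$. Lemma 2 completes the proof. ∎

### Proof of Theorem 2

(a) Every entry has error at most $C\tau$, and eventually $2C\tau<\xi_0$. Thresholding therefore recovers each $E_t$. Every fitted edge outside $E$ belongs to an active star. Lemma 4(i) bounds the degrees, and the bound on $|z|$ gives the total count.

(b) By Lemma 2, the right side of (12) is positive on the sphere

$$\|x\|_F=C'(\sqrt p\,\tau^2+\mu\sqrt q)$$

for a large constant $C'$. This radius tends to zero, so $Q$ restricted to $\mathcal F$ has a local minimizer inside the sphere. By Lemma 1, it is a local minimizer of (1). Since $\sqrt p\,\tau^2=o(\tau)$, Lemma 2 gives both error bounds. The entrywise error tends to zero, so Condition 2 shows that every edge of $E$ is retained. ∎

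### Proof of Proposition 1

The diagonal is unpenalized, so every local minimizer satisfies $\{(\hat\Omega^1)^{-1}\}_{jj}=S^1_{jj}$ for all $j$. The moderate deviation estimate for a chi-squared variable gives $P(\chi_n^2/n>1+\tau)=p^{-1/4+o(1)}$. By (3),

$$P\{S^1_{jj}\le(1+\tau)\Sigma^1_{0,jj}\text{ for all }j\}\le(1-p^{-1/2})^{p/\xi^2}\to0.$$

Thus, with probability tending to one, every local minimizer has $\|(\hat\Omega^1)^{-1}-\Sigma_0^1\|\ge\tau/\xi$. If $\|\hat\Omega^1-\Omega_0^1\|\le1/(2\xi)$, the left side is at most $2\xi^2\|\hat\Omega^1-\Omega_0^1\|$, which gives the claim. Otherwise the claim follows from $\tau\to0$. ∎
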